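# GRAPH PARTITIONING AND POLYNOMIAL CERTIFICATES OF OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Krylyuk formulated min-cut graph partitioning as a continuous quadratic program in which integrality is not imposed, but follows from a condition on a diagonal matrix. We ask whether the optimal value can be certified by a polynomial identity that uses only the linear constraints, and of what degree. For two sets of sizes $m$ and $n-m$, any weights, and any admissible diagonal, there is a Handelman certificate of degree $n+1$. For each $2\le m\le n-2$, degree $n-4$ can be necessary (we allow a linear term in the cost when $n=2m$). With sums of squares, in the form of Schmüdgen, degree $O(m2^m)$ suffices, independently of $n$ and of the weights. This improves to $O(m+\omega)$ for an unweighted graph with clique number $\omega$ and the identity as diagonal. In contrast, for any $k\ge3$ sets of equal size $m\ge12$, there is an unweighted graph for which, with the identity as diagonal, no certificate of either kind exists.

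**Key words.** graph partitioning, quadratic programming, Handelman hierarchy, sums of squares, finite convergence, supermodular functions, pipage rounding

**AMS subject classifications.** 90C35, 90C20, 90C23, 90C27

## 1. Introduction.

This paper studies algebraic proofs of optimality for the continuous formulation of graph partitioning due to Hager and Krylyuk [10]. They showed that if the diagonal of the cost matrix is large enough, then a quadratic program with only linear constraints has a 0/1 solution, and this solution is a minimum cut with parts of the prescribed sizes. The program is the basis of an exact branch and bound method [11].

The equations $x_i^2=x_i$ do not appear in this formulation. Integrality is obtained instead by moving a minimizer along edge directions until it reaches a vertex, as in pipage rounding [1, 4]. A convex relaxation cannot carry out such a case analysis. It proves a bound by writing the cost, minus the bound, as a sum of visibly nonnegative terms. In a *Handelman certificate* [12], the terms are nonnegative multiples of products of constraints. The search for one of given degree is a linear program, dual to the reformulation-linearization relaxation [23]. In a *Schmüdgen certificate* [22], the products may also be multiplied by squares, and the search is a semidefinite program. Both kinds exist for every bound strictly below the minimum. Our question is whether they exist for the minimum itself, and at what degree. In other words, do these relaxations recover the integrality that the formulation leaves out?

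We have not found this question in the literature. The closest results fall into three groups:

(a) Over a box, a nonnegative multilinear polynomial has a Handelman certificate of degree $n$ (see [14, Corollary 1], and [18] for max-cut). The proof uses nonnegativity at all $2^n$ vertices, which is lost when a size constraint is present.

(b) General theorems on finite convergence, such as those in [3], [13], and [17], assume nondegeneracy or strict growth at the minimizers, and do not give explicit degrees. In the partitioning program, the active constraints are linearly dependent at every vertex, and the minimizers may fill whole faces.

(c) For the Motzkin–Straus program on the simplex, Laurent and Vargas [15] showed that finite convergence depends on the hierarchy used. Baek and Vargas [2] recently proved the conjecture of de Klerk and Pasechnik [6], which bounds the degree of a certificate linearly in the stability number.

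For two sets, we show that a Handelman certificate of degree $n+1$ always exists. It is explicit, and it comes from a Lagrange multiplier for the size constraint that is an increasing set function rather than a number. The construction applies to every supermodular function. The degree is optimal up to an additive constant, even when one set has two vertices.

Squares remove the dependence on $n$. If one set has $m$ vertices, then a Schmüdgen certificate of degree $O(m2^m)$ exists for all weights and all admissible diagonals. This is a counterpart of the degree bound in (c), now for arbitrary weights and a polytope that is not simple. Under a further condition on the weights, met for example by unweighted graphs of bounded clique number with the identity as diagonal, the degree is $O(m)$. Under that condition the order $m$ is optimal. We do not know whether the factor $2^m$ is needed in general.

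For three or more sets the answer is negative. The continuous program is still exact, but there are unweighted graphs for which its value has no certificate of any degree.

The paper is arranged as follows. Section 2 constructs the Handelman certificate for two sets. Section 3 truncates it to obtain Schmüdgen certificates whose degree does not depend on $n$. Section 4 gives examples that bound both degrees from below, and section 5 treats partitions into more than two sets.

## 2. Two-set partitions.

Let $V=\{1,\dots,n\}$ be the vertex set. Let $\mathbf A$ be a symmetric matrix of real edge weights with zero diagonal, $\mathbf D$ a diagonal matrix, and $m$ an integer with $0<m<n$. Consider the program

$$
\begin{array}{rl}
\text{minimize}& f(\mathbf x)=(\mathbf 1-\mathbf x)^{\mathsf T}(\mathbf A+\mathbf D)\mathbf x+\boldsymbol\phi^{\mathsf T}\mathbf x\\
\text{subject to}& \mathbf 0\le\mathbf x\le\mathbf 1,\quad \mathbf 1^{\mathsf T}\mathbf x=m .
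\end{array}\tag{1}
$$

The min-cut problem has $\boldsymbol\phi=\mathbf 0$; as in [10, Remark 2.1], we permit a linear term. The diagonal is *admissible* if

$$
c_{ij}:=d_{ii}+d_{jj}-2a_{ij}\ge0\quad\text{for all } i\ne j. \tag{2}
$$

Let $f^*$ be the least value of $f$ at a feasible 0/1 point. By [10, Theorem 2.1], $f^*$ is the minimum in (1) when (2) holds.

We write $p\equiv q$ if two polynomials agree on the hyperplane $\mathbf 1^{\mathsf T}\mathbf x=m$. A *product* is a product of factors $x_i$ and $1-x_i$, possibly empty and possibly with repetitions. We say that $q\in\mathcal H_r$ if $q$ agrees on the hyperplane with a nonnegative combination of products of degree at most $r$. We say that $q\in\mathcal S_r$ if it agrees there with a sum of terms $p^2\pi$ of degree at most $r$, where $p$ is a polynomial and $\pi$ is a product. Thus $\mathcal H_r\subset\mathcal S_r$. A certificate of degree $r$ for (1) is a representation of $f-f^*$ in one of these cones.

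Adding $(\sum_i d_{ii}x_i)(\mathbf 1^{\mathsf T}\mathbf x-m)$ to $f$ cancels the terms $x_i^2$. Hence, for suitable coefficients $b_i$,

$$
f-f^*\equiv g(\mathbf x):=b_0+\sum_i b_ix_i+\sum_{i<j}c_{ij}x_ix_j. \tag{3}
$$

For a polynomial $p$ and $T\subset V$, let $p(T)$ be the value at the indicator vector of $T$. We write $x^R=\prod_{i\in R}x_i$, and we abbreviate $T\cup\{i\}$ and $T\setminus\{i\}$ to $T+i$ and $T-i$. A set function $h$ has the multilinear extension

$$
Eh=\sum_{T\subset V}h(T)\,x^T\prod_{i\notin T}(1-x_i)=\sum_{R\subset V}\hat h(R)\,x^R,
\qquad
\hat h(R)=\sum_{T\subset R}(-1)^{|R\setminus T|}h(T). \tag{4}
$$

For every multilinear $p$, we have

$$
E\big[(|T|-m)\,p(T)\big]=(\mathbf 1^{\mathsf T}\mathbf x-m)\,p+\sum_i(1-x_i)\,x_i\,\partial_ip. \tag{5}
$$

Indeed, for $p=x^R$ both sides equal $(|R|-m)x^R+\sum_{i\notin R}x^{R+i}$.

A multilinear polynomial $g$ is *supermodular* if $g(T+i)-g(T)$ is nondecreasing in $T\subset V-i$ for each $i$. For the polynomial in (3), this is exactly condition (2). Given such a $g$, define

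$$
\lambda(T)=\max\left\{\frac{-g(S)}{m-|S|}:\ S\subset T,\ |S|<m\right\}, \tag{6}
$$

$$
\sigma(T)=g(T)-(|T|-m)\lambda(T),\qquad \lambda_i(T)=\lambda(T)-\lambda(T-i). \tag{7}
$$

**THEOREM 2.1.** *Let $g$ be a supermodular multilinear polynomial, of any degree, with $g(T)\ge0$ whenever $|T|=m$. Then $\sigma$ and the $\lambda_i$ are nonnegative, and*

$$
g\equiv E\sigma+\sum_i(1-x_i)\,E\lambda_i. \tag{8}
$$

*Hence $g\in\mathcal H_{n+1}$. In particular, if (2) holds, then $f-f^*\in\mathcal H_{n+1}$.*

*Proof.* The function $\lambda$ is nondecreasing, so $\lambda_i\ge0$. By (6) when $|U|<m$, and by hypothesis when $|U|=m$,

$$
g(U)\ge(|U|-m)\lambda(T)\quad\text{whenever } U\subset T \text{ and } |U|\le m. \tag{9}
$$

Fix $T$, let $S$ attain the maximum in (6), and put $p(U)=g(U)-(|U|-m)\lambda(T)$. Then $p$ is supermodular and $p(S)=0$. By (9), $p(S+i)\ge0$ for $i\in T\setminus S$. Adding the elements of $T\setminus S$ one at a time gives

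$$
\sigma(T)=p(T)\ge\sum_{i\in T\setminus S}p(S+i)\ge0 .
$$

Now apply (5) to $E\lambda$. The left side is $g-E\sigma$, and $x_i\partial_iE\lambda=E\lambda_i$. This is (8). By the first expansion in (4), the right side of (8) is a nonnegative combination of products of degree at most $n+1$. □

For the quadratic (3), the same computation gives the exact formula

$$
\sigma(T)=\sum_{i\in T\setminus S}p(S+i)+\sum_{\{i,j\}\subset T\setminus S}c_{ij}, \tag{10}
$$

which is used in the next section.

*Remark 2.1.* A constant $\lambda$ with $\sigma\ge0$ would be an ordinary Lagrange multiplier, and in general none exists. If $\lambda$ is allowed to be an arbitrary set function, then (5) produces extra terms of unknown sign. Theorem 2.1 says that a nondecreasing multiplier always exists, and for such a multiplier the extra terms are nonnegative.

The size of a set may also be confined to an interval, as in [10, Corollary 2.2].

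**COROLLARY 2.2.** *Replace the equality in (1) by $l\le\mathbf 1^{\mathsf T}\mathbf x\le u$, where $0\le l<u\le n$ are integers. If (2) holds and $d_{ii}\ge0$ for each $i$, then $f-f^*$ is a nonnegative combination of products of at most $n+u-l+1$ of the factors $x_i$, $1-x_i$, $u-\mathbf 1^{\mathsf T}\mathbf x$, and $\mathbf 1^{\mathsf T}\mathbf x-l$.*

*Proof.* Add $u-l$ isolated vertices with zero diagonal and zero linear cost, and take $m=u$. Condition (2) still holds and $f^*$ is unchanged. Apply Theorem 2.1, and substitute $(u-\mathbf 1^{\mathsf T}\mathbf x)/(u-l)$ for each new variable. □

## 3. Certificates of low degree.

In this section, $g$ is the quadratic (3), and $c_{\max}$ is the largest of the $c_{ij}$.

**THEOREM 3.1.** *There is an absolute constant $C$ such that the following hold whenever $\mathbf D$ satisfies (2).*

(a) *$f-f^*\in\mathcal S_r$ for all $r\ge Cm2^m$.*

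(b) *Let $w\ge2$ be an integer and let $\kappa\ge1$. If every set of $w$ vertices contains a pair with $\kappa c_{ij}\ge c_{\max}$, then $f-f^*\in\mathcal S_r$ for all $r\ge C(m+w+\log\kappa)$.*

Replacing $\mathbf x$ by $\mathbf 1-\mathbf x$ shows that $m$ can be taken to be the size of the smaller set. The constant that we obtain is very large, and we make no attempt to reduce it.

The proof truncates (8) at a degree $t$ and converts each piece into squares. This creates error terms $x^R$ with $|R|>t$. Their sum is small because $\mathbf 1^{\mathsf T}\mathbf x=m$. Smallness alone is not enough, since the errors must also vanish at every minimizer. We therefore bound the coefficient of $x^R$ by a multiple of

$$
\gamma(R)=\min_{K\subset R,\ |K|<m}\ \max\{c_{ij}:\ i,j\in R\setminus K,\ i\ne j\},
$$

where an empty maximum is $0$. The function $\gamma$ is nondecreasing, and (10) shows that

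$$
\sigma(T)\ge\gamma(T)\quad\text{for all } T. \tag{11}
$$

This is the slack that will absorb the errors.

We say that $J\subset R$ *controls $R$ within $\eta$* if $\lambda(T)-\lambda(T\cap J)\le\eta$ for every $T\subset R$. Since $\lambda$ is nondecreasing, any larger subset of $R$ then has the same property. Moreover,

$$
|\lambda_i(T)-\lambda_i(T\cap J)|\le\eta\quad\text{for all } i \text{ and all } T\subset R. \tag{12}
$$

**LEMMA 3.2.** *Let $K\subset R$ and $\epsilon\ge0$, and suppose that $c_{ij}\le\epsilon$ for all distinct $i,j\in R\setminus K$. Then some $J\subset R$ with $|J|\le|K|+m2^{|K|}$ controls $R$ within $m^2\epsilon$.*

*Proof.* If $|R\setminus K|\le m$, take $J=R$. Otherwise, for $Y\subset K$ and $i\in R\setminus K$, put $\beta_i(Y)=b_i+\sum_{k\in Y}c_{ik}$. Let $Z_Y$ consist of $m$ elements of $R\setminus K$ with the smallest values of $\beta_i(Y)$. Let $J$ be the union of $K$ and all the sets $Z_Y$.

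Given $T\subset R$, define $S$ and $p$ as in the proof of Theorem 2.1, and set

$$
Y=S\cap K,\qquad S'=Y\cup(S\cap Z_Y),\qquad \mu=\max_{i\in Z_Y}\beta_i(Y)-\lambda(T).
$$

Let $\alpha=|S|-|S'|$ and $\alpha'=m-|S'|$, so that $\alpha'\ge\alpha+1$. As the elements of $S\setminus S'$ are added to $S'$, each one increases $p$ by at least $\mu$. Therefore

$$
p(S')+\alpha\mu\le p(S)=0.
$$

On the other hand, $S'$ can be completed to an $m$-set $U$ using $\alpha'$ elements of $Z_Y$. Since $p(U)=g(U)\ge0$,

$$
0\le p(S')+\alpha'\mu+m^2\epsilon.
$$

Eliminating $\mu$ gives $(\alpha'-\alpha)p(S')\le\alpha m^2\epsilon$, and hence $p(S')\le\alpha'm^2\epsilon$. As $S'\subset T\cap J$,

$$
\lambda(T\cap J)\ge-\frac{g(S')}{\alpha'}=\lambda(T)-\frac{p(S')}{\alpha'}\ge\lambda(T)-m^2\epsilon. \qquad\square
$$

Fix an integer $t\ge4m$, and call a set *small* if it has at most $t$ elements. Unlike $\lambda$, the function $\sigma$ may depend strongly on every element of $R$. The next lemma splits it into nonnegative pieces that do not.

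**LEMMA 3.3.** *There are nonnegative functions $h_B$ on the small sets, indexed by the sets $B\subset V$ with $|B|\le2$, with the following properties:*

(i) *$\sum_Bh_B=\sigma$, and $h_B(T)=0$ unless $B\subset T$.*

(ii) *If $J$ controls $R$ within $\eta$ and $B\subset J$, then $|h_B(T)-h_B(T\cap J)|\le2t^5\eta$ for every small $T\subset R$.*

*Proof.* Fix a small set $T$, and let $\nu_i=\max_{U\subset T}\lambda_i(U)$. Removing elements one at a time shows that

$$
0\le\lambda(T)-\lambda(U)\le\sum_{i\in T\setminus U}\nu_i\quad\text{for } U\subset T. \tag{13}
$$

For distinct $i,j\in T$, define

$$
\begin{aligned}
q_\emptyset&=b_0+m\lambda(T),\\
q_{\{i\}}&=b_i-\lambda(T)+\sum_{k\in T-i}\min(c_{ik},\nu_k),\\
q_{\{i,j\}}&=c_{ij}-\min(c_{ij},\nu_i)-\min(c_{ij},\nu_j).
\end{aligned}
$$

These numbers sum to $\sigma(T)$. For nonempty $B$, let $\nu_B=\min_{i\in B}\nu_i$. We claim that

$$
q_B\ge-m\nu_B. \tag{14}
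$$

For a pair this is immediate. For $B=\{i\}$, let $U=\{k\in T-i:c_{ik}\le\nu_k\}$, and let $S\subset U$ attain $\lambda(U)$. Applying (13) to $U+i$, and then using (2) and (9), we obtain

$$
\begin{aligned}
q_{\{i\}}&\ge b_i+\sum_{k\in U}c_{ik}-\lambda(U+i)\ \ge\ g(S+i)-g(S)-\lambda(U+i)\\
&\ge(|S|-m)\big(\lambda(U+i)-\lambda(U)\big)\ \ge\ -m\nu_i .
\end{aligned}
$$

This proves (14).

For nonempty $B\subset T$ set $h_B(T)=\max(q_B-t^3\nu_B,\,0)$, and for $B\not\subset T$ set $h_B(T)=0$. Finally, let

$$
h_\emptyset(T)=q_\emptyset+\sum_{\emptyset\ne B\subset T}\min(q_B,\,t^3\nu_B). \tag{15}
$$

The sum has at most $t^2$ terms. Property (i) holds by construction.

We next show that $h_\emptyset(T)\ge0$. If $q_B\le t^3\nu_B$ for all nonempty $B$, then $h_\emptyset(T)=\sigma(T)$. Otherwise, let $\tau$ be the largest $\nu_B$ among the sets $B$ with $q_B>t^3\nu_B$, and let $U=\{i\in T:\nu_i>\tau\}$. For nonempty $B\subset U$, the minimum in (15) equals $q_B$. By (13),

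$$
\sum_{B\subset U}q_B\ \ge\ g(U)-(|U|-m)\lambda(T)\ =\ \sigma(U)-(|U|-m)\big(\lambda(T)-\lambda(U)\big)\ \ge\ -t^2\tau .
$$

Every other term of (15) is at least $-m\tau$ by (14), and one of them equals $t^3\tau$. Hence $h_\emptyset(T)\ge(t^3-t^2-mt^2)\tau\ge0$.

To prove (ii), pass from $T$ to $T'=T\cap J$. By (12), each $\nu_i$ changes by at most $\eta$. In particular, $\nu_i\le\eta$ at $T$ when $i\notin J$. For each $B\subset T'$, the number $q_B$ therefore changes by at most $t\eta$. This gives (ii) for nonempty $B$. In (15), a term with $B\subset T'$ changes by at most $t^3\eta$. A term with $B\not\subset T'$ disappears, and by (14) it lies between $-m\eta$ and $t^3\eta$. The total change in $h_\emptyset$ is at most $(t+t^5)\eta$. □

For a function $h$ on the small sets, let

$$
Ph=\sum_{|R|\le t}\hat h(R)x^R .
$$

This is the unique multilinear polynomial of degree at most $t$ that agrees with $h$ on the small sets. Let $\mathcal R$ be the family of sets $R\subset V$ with $t<|R|\le2t$.

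**LEMMA 3.4.** *Let $h$ be nonnegative on the small sets. Suppose that for each $R\in\mathcal R$ there are a small set $J\subset R$ and a number $\epsilon_R\geq 0$ such that $|h(T)-h(T\cap J)|\le\epsilon_R$ for all small $T\subset R$. Then*

$$
Ph+2^{7t+1}\sum_{R\in\mathcal R}\epsilon_R\,x^R\in\mathcal S_{2t}.
$$

*Proof.* For a multilinear $p$, Parseval's identity for product measures on the cube reads

$$
E\big[p(T)^2\big]=\sum_{Y\subset V}(\partial_Yp)^2\prod_{i\in Y}x_i(1-x_i),
$$

where $\partial_Y=\prod_{i\in Y}\partial_i$. To verify it, take independent 0/1 variables $X_i$ with means $x_i$, square the expansion $p(X)=\sum_Y\partial_Yp(\mathbf x)\prod_{i\in Y}(X_i-x_i)$, and take expectations. In particular, $E[p(T)^2]\in\mathcal S_{2t}$ when $\deg p\le t$.

For $\tau\ge0$, let $\chi_\tau$ be the indicator function of the condition $h>\tau$, and put $p_\tau=P\chi_\tau$. The multilinear polynomial

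$$
e_\tau=E[p_\tau(T)^2]-p_\tau
$$

has degree at most $2t$ and vanishes on the small sets. So it involves only monomials $x^R$ with $R\in\mathcal R$. Since $|\hat\chi_\tau(Y)|\le2^{|Y|}$, the coefficient of $x^R$ has absolute value at most

$$
\sum_{Y\cup Y'=R}2^{|Y|+|Y'|}=8^{|R|}\le2^{6t}.
$$

Call $\tau$ *bad for $R$* if it lies within $\epsilon_R$ of $h(Y)$ for some subset $Y$ of the corresponding $J$. The bad values have measure at most $2^{t+1}\epsilon_R$. If $\tau$ is not bad, then $\chi_\tau(T)=\chi_\tau(T\cap J)$ for all small $T\subset R$. The right side has degree at most $|J|\le t$, so $p_\tau(T)=\chi_\tau(T\cap J)\in\{0,1\}$ for *all* $T\subset R$. In this case the coefficient of $x^R$ in $e_\tau$ is zero. It follows that

$$
p_\tau+2^{6t}\sum_{R:\ \tau\text{ bad for }R}x^R\in\mathcal S_{2t}.
$$

Integrate over $\tau\ge0$. The integrand is a step function with bounded support, and $\int p_\tau\,d\tau=Ph$. □

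*Proof of Theorem 3.1.* In case (a), set $\kappa=1$ and $t=\max(2^{35}m,\ m2^m+2)$. In case (b), let $t$ be the least integer that is at least $\max(2^{35}m,\ m+w,\ \log_2\kappa)$. It suffices to show that $g\in\mathcal S_{2t+1}$.

In both cases, each $R\in\mathcal R$ is controlled within

$$
\eta_R=\kappa m^2\gamma(R)
$$

by a set $J_R$ with $|J_R|\le t-2$. In case (a), this follows from Lemma 3.2 with the set $K$ that attains $\gamma(R)$. In case (b), at least $w$ elements of $R$ remain after fewer than $m$ are deleted. Thus $c_{\max}\le\kappa\gamma(R)$, and we use Lemma 3.2 with $K=\emptyset$.

We first set aside the slack. Define

$$
\psi=2^{-t}\sum_{|M|=2m}\gamma(M)\,x^M .
$$

For small $T$, monotonicity of $\gamma$ and (11) give $0\le\psi(T)\le\gamma(T)\le\sigma(T)$. Let $\tilde h_B=(1-\psi/\sigma)h_B$, with value $0$ where $\sigma=0$. On the small sets,

$$
\tilde h_B\ge0,\qquad \sum_B\tilde h_B=\sigma-\psi,\qquad 0\le h_B-\tilde h_B\le\gamma .
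$$

Now apply (5) to $P\lambda$, noting that $x_i\partial_iP\lambda=P\lambda_i$. The left side is multilinear of degree at most $t+1$, and it agrees with $g-\sigma$ on the small sets. Its part of degree at most $t$ is therefore $g-P\sigma$. Since $P\psi=\psi$, we obtain

$$
g-\psi\equiv\sum_BP\tilde h_B+\sum_i(1-x_i)P\lambda_i-\sum_{|R|=t+1}\Big(\sum_{i\in R}\hat\lambda(R-i)\Big)x^R. \tag{16}
$$

We treat the three sums in turn.

- Apply Lemma 3.4 to $\tilde h_B$. If $B\subset R$, Lemma 3.3 lets us take $J=J_R\cup B$ and $\epsilon_R=2t^5\eta_R+\gamma(R)\le3t^5\eta_R$. If $B\not\subset R$, we take $\epsilon_R=0$.
- Apply Lemma 3.4 to $\lambda_i$. By (12), we can take $\epsilon_R=\eta_R$ if $i\in R$, and $\epsilon_R=0$ otherwise. If $e$ denotes the resulting correction, then $(1-x_i)P\lambda_i+e=(1-x_i)(P\lambda_i+e)+x_ie\in\mathcal S_{2t+1}$.
- In the last sum, $|R-i|=t>|J_R|$, so the function $T\mapsto\lambda(T\cap J_R)$ has coefficient zero at $R-i$. By (4), $|\hat\lambda(R-i)|\le2^t\eta_R$.

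For a given $R$, at most $3t^2$ of the functions $\tilde h_B$ and $\lambda_i$ contribute. The total correction needed at $x^R$ is thus at most

$$
\big(9t^72^{7t+1}+(t+1)2^t\big)\eta_R\le2^{13t}\kappa\gamma(R).
$$

Consequently,

$$
g-\psi+2^{13t}\kappa\sum_{R\in\mathcal R}\gamma(R)\,x^R\in\mathcal S_{2t+1}. \tag{17}
$$

It remains to absorb the last sum. A theorem of Erdős and Gallai [7] states that a graph with no vertex cover of size less than $m$ has a subgraph on at most $2m$ vertices with the same property. If $\gamma(R)>0$, apply it to the graph formed by the pairs in $R$ with $c_{ij}\ge\gamma(R)$. We see that every $R\in\mathcal R$ contains a $2m$-set $M$ with $\gamma(M)=\gamma(R)$. Hence, for $t<\rho\le2t$ and $j=\rho-2m$, the polynomial

$$
2^t\,\psi\,\frac{(\mathbf 1^{\mathsf T}\mathbf x)^j}{j!}-\sum_{|R|=\rho}\gamma(R)\,x^R
$$

has nonnegative coefficients and degree at most $2t$. On the hyperplane, $(\mathbf 1^{\mathsf T}\mathbf x)^j$ equals $m^j$. Since $j>t/2\ge2^{34}m$,

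$$
\frac{m^j}{j!}\le\Big(\frac{3m}{j}\Big)^j\le2^{-16t}.
$$

Summing over the $t\le2^t$ values of $\rho$ gives

$$
2^{-14t}\psi-\sum_{R\in\mathcal R}\gamma(R)\,x^R\in\mathcal H_{2t}.
$$

Together with (17), this yields $g-(1-\kappa2^{-t})\psi\in\mathcal S_{2t+1}$. Since $\kappa\le2^t$ and $\psi\in\mathcal H_{2m}$, we conclude that $g\in\mathcal S_{2t+1}$. □

For unweighted graphs, the diagonals considered in [10, section 4] are $s\mathbf I$ with $s\ge1$.

**COROLLARY 3.5.** *Let $\mathbf A$ be the adjacency matrix of a graph with clique number $\omega$, and let $\mathbf D=s\mathbf I$. Then (1) has a Schmüdgen certificate of degree $O(m+\omega)$ if $s=1$, and of degree $O\big(m+\log\frac{s}{s-1}\big)$ if $s>1$.*

*Proof.* We have $c_{ij}=2s-2$ for edges and $c_{ij}=2s$ for nonedges. Apply Theorem 3.1(b), with $w=\omega+1$ and $\kappa=1$ in the first case, and with $w=2$ and $\kappa=s/(s-1)$ in the second. □

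## 4. Examples.

If the equations $x_i^2=x_i$ are available, then products of $m$ factors always suffice, because $f-f^*=\sum_{|S|=m}g(S)x^S$ at the feasible 0/1 points. The first example shows how much Handelman certificates lose without these equations. It uses the familiar observation that every term of a certificate vanishes at every minimizer.

**PROPOSITION 4.1.** *Let $n\ge5$ and $2\le m\le n-2$. There is an instance of (1) satisfying (2) such that $f-f^*\notin\mathcal H_r$ for $r<n-4$. It satisfies the hypothesis of Theorem 3.1(b) with $w=5$ and $\kappa=1$. If $n\ne2m$, then we can take $\boldsymbol\phi=\mathbf 0$ and $\mathbf A\ge\mathbf 0$.*

*Proof.* Partition $V$ into $S=\{1,2\}\cup S_0$ and $L=\{3,4\}\cup L_0$, with $|S|=m$. Writing $\bar x_i=1-x_i$, let

$$
g=1-(\bar x_1+\bar x_2)\sum_{j\in L_0}x_j-(x_3+x_4)\sum_{i\in S_0}\bar x_i
+4\sum_{\substack{\{i,j\}\subset S\\ \{i,j\}\ne\{1,2\}}}\bar x_i\bar x_j
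+4\sum_{\substack{\{i,j\}\subset L\\ \{i,j\}\ne\{3,4\}}}x_ix_j .
$$

The coefficients $c_{ij}$ lie in $\{0,1,4\}$, and any five vertices contain a pair with $c_{ij}=4$.

Consider an $m$-set obtained from $S$ by exchanging $e$ elements. The negative terms of $g$ total at most $e^2$ in absolute value, so $g\ge0$ if $e\le1$. If $e=2$, then either $\{1,2\}$ is exchanged for $\{3,4\}$ and $g=1$, or one of the last two sums contributes at least $4$. If $e\ge3$, these sums contribute at least $4(e^2-e-2)\ge e^2$. Thus $g\ge0$ on all $m$-sets, and the value $0$ is attained with $e=1$.

It follows that $g=f-f^*$ for $\mathbf D=\mathbf 0$, $a_{ij}=-c_{ij}/2$, and a suitable $\boldsymbol\phi$. Adding $\mathbf v\mathbf 1^{\mathsf T}+\mathbf 1\mathbf v^{\mathsf T}$ to $\mathbf A+\mathbf D$ preserves the $c_{ij}$, and on the hyperplane it changes $f$ by $(n-2m)\mathbf v^{\mathsf T}\mathbf x$ plus a constant. When $n\ne2m$, this absorbs $\boldsymbol\phi$. Adding a large multiple of $\mathbf 1$ to $\mathbf v$ then makes the weights nonnegative.

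Let $\mathbf y$ be the indicator vector of $S$, and let $\mathbf e_i$ denote the unit vectors. Since $g(\mathbf y)=1$, any Handelman certificate contains a product $\pi$ that is positive at $\mathbf y$. Its factors are among the $x_i$ with $i\in S$ and the $1-x_j$ with $j\in L$. For each $j\in L_0$, the polynomial $g$, and hence $\pi$, vanishes at the feasible point

$$
\mathbf y+\mathbf e_j-\tfrac12(\mathbf e_1+\mathbf e_2).
$$

The only possible factor of $\pi$ that vanishes there is $1-x_j$. Likewise, for each $i\in S_0$, the point $\mathbf y-\mathbf e_i+\frac12(\mathbf e_3+\mathbf e_4)$ forces the factor $x_i$. Hence $\deg\pi\ge|L_0|+|S_0|=n-4$. □

For fixed $m$, these instances have Schmüdgen certificates of bounded degree, while their Handelman degree is $n-O(1)$. The second example shows that the linear dependence on $m$ in Theorem 3.1(b) cannot be improved.

**PROPOSITION 4.2.** *Let $n\ge2m+3$, let $\mathbf A$ be the adjacency matrix of the complete graph, and let $\mathbf D=\operatorname{diag}(3,\dots,3,0)$ and $\boldsymbol\phi=\mathbf 0$. Then (2) holds, the hypothesis of Theorem 3.1(b) holds with $w=2$ and $\kappa=4$, and $f-f^*\notin\mathcal S_m$.*

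*Proof.* Here $c_{ij}\in\{1,4\}$, and

$$
f-f^*\equiv2\sum_{i<n}x_i(1-x_i)-x_n(1-x_n).
$$

Take a certificate of degree at most $m$ and set $x_n=1/2$. Replace each factor $x_i$ or $1-x_i$ of its products by the square of that factor, which is valid modulo $x_i^2-x_i$. We obtain an identity of degree at most $2m$ that expresses $-1/4$ as a sum of squares modulo the equations

$$
x_i^2=x_i\quad(i<n),\qquad \sum_{i<n}x_i=m-\tfrac12 .
$$

Grigoriev [8] proved that for $N$ variables and a right side strictly between $k$ and $k+1$, where $k$ is an integer with $0\le k<(N-3)/2$, such an identity has degree at least $2k+4$ (see also [16, section 1.3.2]). With $N=n-1$ and $k=m-1$, this is a contradiction. □

## 5. Multiset partitions.

Now let $\mathbf A$ be the adjacency matrix of a graph on $n=km$ vertices, to be divided into $k$ sets of size $m$. With $\mathbf X$ an $n\times k$ matrix, the continuous program of [10, section 6] for the admissible diagonal $\mathbf D=\mathbf I$ is

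$$
\begin{array}{rl}
\text{maximize}& F(\mathbf X)=\operatorname{tr}\mathbf X^{\mathsf T}(\mathbf A+\mathbf I)\mathbf X\\
\text{subject to}& \mathbf X\mathbf 1=\mathbf 1,\quad \mathbf X^{\mathsf T}\mathbf 1=m\mathbf 1,\quad \mathbf X\ge\mathbf 0 .
\end{array}\tag{18}
$$

By [10, Theorem 6.1], the maximum $F^*$ is attained at a 0/1 matrix. We define $\mathcal S_r$ as before, with products of factors $x_{il}$ and $1-x_{il}$, and with $\equiv$ meaning agreement whenever the linear equations in (18) hold.

For $k=2$, Theorem 2.1 supplies a certificate. For larger $k$, the obstruction below is the Clauser–Horne form [5] of Bell's inequality, together with its violation by the box of Popescu and Rohrlich [19]. The passage to terms of lowest order is a standard device; see, for example, [21]. For the general theory of such bilinear obstructions, see [20].

**THEOREM 5.1.** *For every $k\ge3$ and $m\ge12$, there is a graph on $km$ vertices such that $F^*-F\notin\mathcal S_r$ for every $r$.*

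*Proof.* We describe the complement $H$ of the graph. On the feasible set,

$$
F=km^2-2\Phi,\qquad \Phi(\mathbf X)=\sum_{l=1}^k\ \sum_{\{i,j\}\in H}x_{il}x_{jl}.
$$

For a partition, $\Phi$ counts the edges of $H$ that lie inside the sets.

The vertices are eight special ones, $1,2,3,4,1',2',3',4'$, together with disjoint sets $W_1,\dots,W_k$. Their sizes are $|W_1|=|W_2|=m-2$, $|W_3|=m-4$, and $|W_l|=m$ for $l>3$. The edges of $H$ are the following:

- all pairs with ends in different sets $W_l$;
- all pairs joining $1,2,3,4$ to $W_l$ with $l\notin\{1,3\}$;
- all pairs joining $1',2',3',4'$ to $W_l$ with $l\notin\{2,3\}$;
- the six pairs $11'$, $12'$, $21'$, $33'$, $13'$, $31'$;
- the four pairs joining one fixed vertex of $W_3$ to $2,4,2',4'$.

Consider the face of the feasible set on which each $W_l$ lies in set $l$, the unprimed special vertices lie in sets 1 and 3, and the primed ones lie in sets 2 and 3. It has coordinates

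$$
\mathbf z=(x_{13},\ x_{23},\ 1-x_{33},\ 1-x_{43}),
$$

and $\mathbf z'$, defined in the same way from the primed vertices. The size constraints say that $\mathbf z$ and $\mathbf z'$ lie in the subspace

$$
\mathcal L=\{\mathbf z\in\mathbf R^4: z_1+z_2=z_3+z_4\}.
$$

On this face only set 3 contributes to $\Phi$. The six pairs contribute $Q+1+z_1-z_3+z_1'-z_3'$, where

$$
Q(\mathbf z,\mathbf z')=z_1z_1'+z_1z_2'+z_2z_1'+z_3z_3'-z_1z_3'-z_3z_1'.
$$

The four pairs contribute $2+z_2-z_4+z_2'-z_4'$. Hence $\Phi=3+Q$ on the face.

The cone $\mathcal K$ of nonnegative vectors in $\mathcal L$ is generated by the vectors $(a,1-a,b,1-b)$ with $a,b\in\{0,1\}$. On a pair of generators,

$$
Q=a+a'-aa'+bb'-ab'-a'b .
$$

This equals $bb'$ if $a=a'=0$, and $(1-b)(1-b')$ if $a=a'=1$. In the two remaining cases it equals $1-b'(1-b)$ or $1-b(1-b')$. Thus $Q\ge0$ on $\mathcal K\times\mathcal K$, and the minimum of $\Phi$ on the face is $3$.

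Suppose that some partition has $\Phi\le2$. Each of its sets contains at least $m-8\ge4$ vertices of $W_1\cup\dots\cup W_k$. If these came from more than one $W_l$, they would span at least three edges of $H$. So each set meets exactly one $W_l$, and after renumbering, set $l$ contains $W_l$. The second and third groups of edges then force the partition to lie on our face, which is impossible. Therefore $F^*=km^2-6$, and $F^*-F=2Q$ on the face.

Now assume that a certificate exists, and restrict it to $\mathcal L\times\mathcal L$. Every entry of $\mathbf X$ becomes $0$, $1$, a coordinate, or one minus a coordinate. The lowest homogeneous part of a nonzero term is then a square times a monomial in the coordinates. Such a part is nonnegative on $\mathcal K\times\mathcal K$ and is not identically zero there, because $\mathcal K$ has interior in $\mathcal L$. So the parts of least degree cannot cancel.

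It follows that every term vanishes to order at least two at the origin. Comparing quadratic parts, we find that $2Q$ is a sum of squares of linear forms and of nonnegative multiples of products of two coordinates.

The form $Q$ vanishes when $\mathbf z=\mathbf 0$ or $\mathbf z'=\mathbf 0$. Evaluating on $\mathcal K\times\{\mathbf 0\}$ and on $\{\mathbf 0\}\times\mathcal K$ shows that the linear forms are zero and that no product $z_iz_j$ or $z_i'z_j'$ occurs. Hence

$$
2Q=\sum_{i,j}\theta_{ij}z_iz_j'\quad\text{on }\mathcal L\times\mathcal L,\qquad\theta_{ij}\ge0. \tag{19}
$$

All rows and columns of the matrix

$$
\mathbf N=\begin{pmatrix}1&0&1&0\\0&1&0&1\\1&0&0&1\\0&1&1&0\end{pmatrix}
$$

lie in $\mathcal L$. Thus $\mathbf N$ is a linear combination of matrices $\mathbf z\mathbf z'^{\mathsf T}$ with $\mathbf z,\mathbf z'\in\mathcal L$, and we may substitute $N_{ij}$ for $z_iz_j'$ in (19). The left side becomes $2(1+0+0+0-1-1)=-2$, while the right side is nonnegative. This is a contradiction. □

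The failure is not just a matter of an optimal bound being unattained. Nor can it be repaired, with a uniform bound on the degree, by making the inequalities (2) strict.

**COROLLARY 5.2.** *For the graph of Theorem 5.1 and every $r$,*

$$
\inf\{\mu:\ \mu-F\in\mathcal S_r\}>F^*.
$$

*Moreover, for each $r$ there is an $s_r>1$ such that, if $\mathbf I$ is replaced by $s\mathbf I$ in (18) with $1\le s<s_r$, then the optimal value has no certificate of degree $r$.*

*Proof.* Regard $\mathcal S_r$ as a cone of polynomials on the affine hull of the feasible set. This cone is closed. Indeed, a certificate is a finite sum of products multiplied by sums of squares, and each summand lies between zero and the total on the feasible set. Every product is positive on the relative interior. Along a convergent sequence the Gram matrices are therefore bounded, and a subsequence converges to a certificate for the limit.

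If either assertion failed, $F^*-F$ would be a limit of elements of $\mathcal S_r$. For the second assertion, note that the optimal value for the diagonal $s\mathbf I$ is $F^*+(s-1)n$. In both cases we contradict Theorem 5.1. □

Hager and Krylyuk [10, section 4] observed that a small diagonal keeps the number of local optimizers down. For two sets, Theorems 2.1 and 3.1(a) show that the diagonal can be lowered to the boundary of (2) while the degree of a certificate stays bounded. For three or more sets, Corollary 5.2 shows that the degree can tend to infinity on a fixed graph.
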